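# A Square Law for Confusions and Erasures of Arbitrary Block Codes on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A block error is either an erasure, which the receiver reports, or a confusion, which it does not. We determine how far confusions can be traded for erasures when nothing is assumed about the code. Take any codebook with equiprobable messages on the additive white Gaussian noise (AWGN) channel, at any blocklength and signal-to-noise ratio (SNR). Let $\varepsilon_{\rm ML}$ be its exact block error rate (BLER) under maximum likelihood (ML) decoding. We prove that the BLER $\varepsilon$ and the confusion probability $P_{\rm con}$ of Forney's threshold decoder always satisfy $\varepsilon P_{\rm con}\le\varepsilon_{\rm ML}^2$. Moreover, a threshold $\tau\ge1$ leaves at most a fraction $1/\tau$ of the block errors undetected. For all $0<\varepsilon_{\rm ML}\le\varepsilon<1/2$, the first bound gives the best confusion probability of the worst code to within a factor $1-2\varepsilon$. It also holds under fading known to the receiver. Up to channel-dependent constants, it holds on $q$-ary symmetric channels and on binary-input symmetric channels with finite output. For binary-input discrete channels with positive transition probabilities, we find the optimal exponent that replaces the square, up to a factor polynomial in the blocklength.

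**Index Terms**—Finite blocklength, undetected error, block erasure channel, Gaussian inequality

## I. Introduction

Link and network protocols are usually designed as if the physical layer delivered each block either correctly or not at all. A real decoder can also deliver a wrong block. Its BLER is therefore a sum $\varepsilon=P_{\rm ers}+P_{\rm con}$ of an erasure probability and a confusion probability.

Han et al. [1], [2] asked whether $P_{\rm con}$ is negligible in this sum at finite blocklength. They studied decoders whose decision regions are disjoint balls. At a fixed BLER, blocklength $n$ and noise variance $\sigma^2$, this requires a minimum distance of about $2\sigma\sqrt n$. Reliable decoding does not need such a distance, so the question remains for general codes.

We answer it with two inequalities. Consider the decoder that accepts the ML codeword when its likelihood exceeds $\tau\ge1$ times the sum of all other likelihoods [3]. For every AWGN codebook with equiprobable messages,

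$$P_{\rm con}\le\frac{\varepsilon}{\tau}\qquad\text{and}\qquad \varepsilon\,P_{\rm con}\le\varepsilon_{\rm ML}^2 .\tag{1}$$

The definition of the test gives only $P_{\rm con}\le(1-\varepsilon)/\tau$. The first inequality replaces $1-\varepsilon$ by $\varepsilon$. One fixed threshold therefore controls the share of confusions among block errors, for all codes and SNRs.

The second inequality, which we call the *square law*, states the price. If the BLER is allowed to rise to $K\varepsilon_{\rm ML}$, at most a fraction $1/K^2$ of the block errors are confusions. No parity bits are added, and no distance, energy or linearity assumption is made. We also show that this price cannot be lowered in general.

These inequalities are not general facts about hypothesis tests. Both fail for a single use of a binary symmetric channel (BSC).

Sec. II discusses earlier work, and Sec. III sets up the model. Sec. IV establishes (1) and the matching lower bound. Sec. V varies the assumptions on the messages, the decoder and the channel. Sec. VI gives numerical examples and Sec. VII concludes. Most proofs are in the appendices.

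## II. Related Works

The optimal rule for decoding with erasures is due to Forney [3], and in pattern recognition to Chow [4]. Its error exponents have been studied for random ensembles [5] and for binary and spherical codes [6]. Bounds in terms of the distance spectrum of a linear code appear in [7]. Second-order and finite-blocklength achievability results are given in [8]–[10]. These works control an ensemble average or a union-type bound. They do not compare a given code with its own exact ML performance.

The shape of (1) is familiar from such bounds. Forney's two exponents differ by the normalized logarithm of the threshold. Yamamoto and Itoh [11] showed that a repeat request doubles the exponent of the standard bound for convolutional codes. Indeed, the inequality $\min\{1,\sum_ju_j\}\le\sum_j\sqrt{u_j}$ gives a square law at once if $\varepsilon_{\rm ML}$ is replaced by the union–Bhattacharyya bound. That bound, however, can be exponentially large while $\varepsilon_{\rm ML}$ is small. For quantum codes, Chen et al. [12] argued on statistical-mechanics grounds that postselection at least squares the failure rate, and Xie et al. [13] observed large gains numerically.

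The closest comparison valid for every code that we know is by Chang et al. [14]. They showed that, on the BSC, decoder ties change the error probability by at most a factor linear in $n$. Like them, we split an event among the competing codewords and move the output toward each competitor. For discrete channels we also adapt the chain decomposition of de Bruijn et al. [15]. For two codewords, (1) follows from elementary properties of the Gaussian tail. To our knowledge, it is new for general codebooks.

## III. Threshold Decoding with Erasures

A codebook consists of $M\ge2$ points $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$, not necessarily distinct. Message $m$ has probability $\pi_m>0$, with $\pi_m=1/M$ unless stated otherwise. The receiver observes $\mathbf y=\mathbf x_m+\mathbf w$, where $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2I_n)$.

Let $p_m=p_m(\mathbf y)$ be the posterior probability of $m$, let $\hat m$ maximize it, and put $\varepsilon_{\rm ML}=\mathbb E[1-p_{\hat m}]$. A decoder outputs $m$ with probability $a_m(\mathbf y)$ and erases with the remaining probability. Thus

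$$\varepsilon=\mathbb E\sum_m(1-a_m)p_m,\qquad P_{\rm con}=\mathbb E\sum_m a_m(1-p_m).\tag{2}$$

We write $P^*_{\rm con}(\varepsilon)$ for the least confusion probability of a decoder with BLER at most $\varepsilon$.

For $\tau\ge0$, a *$\tau$-threshold decoder* outputs $\hat m$ if $p_{\hat m}>\tau(1-p_{\hat m})$ and erases if $p_{\hat m}<\tau(1-p_{\hat m})$. At equality it may choose between the two at random.

Our analysis rests on the function

$$F(\tau)\triangleq\mathbb E\sum_m\min\{p_m,\tau(1-p_m)\}=\sum_m\pi_m\,\mathbb E_m\min\{1,\tau S\}.\tag{3}$$

Here $\mathbb E_m$ is the expectation when $m$ is sent, and in the $m$-th term

$$S=\frac{1-p_m}{p_m}=\sum_{j\ne m}\frac{\pi_j}{\pi_m}e^{\ell_j},$$

where $\ell_j$ is the log-likelihood ratio (LLR) of message $j$ against message $m$. Clearly $F(\tau)$ is nondecreasing and $F(\tau)/\tau$ is nonincreasing.

**Lemma 1.** *For any channel and any message distribution:*

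*(a) Every decoder satisfies $\varepsilon+\tau P_{\rm con}\ge F(\tau)$. For $\tau\ge1$, every $\tau$-threshold decoder attains equality.*

*(b) $F(1)\le2\varepsilon_{\rm ML}$.*

*(c) A $\tau$-threshold decoder satisfies $\varepsilon P_{\rm con}\le\varepsilon_{\rm ML}^2$ if $\tau\le1$, and $\varepsilon P_{\rm con}\le F(\tau)^2/(4\tau)$ if $\tau\ge1$.*

*Proof:* For (a), compare (2) and (3) term by term, noting that $p_m\le1/2$ for $m\ne\hat m$. If $\tau\le1$, erasures occur only where $p_{\hat m}\le1/2$, so

$$\varepsilon+P_{\rm con}=2\varepsilon_{\rm ML}+\mathbb E[(2p_{\hat m}-1)\mathbf 1\{\text{erasure}\}]\le2\varepsilon_{\rm ML}.$$

Taking $\tau=1$ gives (b). The inequality of arithmetic and geometric means gives (c). ∎

The square law will therefore follow once we show that $F$ grows no faster than $\sqrt\tau$.

## IV. Bound Analysis

### A. An Inequality for Sums of Likelihood Ratios

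We add the competing codewords one at a time and study each increment of $\min\{1,\tau S\}$ along a line. The increment is described by

$$\psi(t,\rho)\triangleq\min\left\{e^{t/2},\,(e^{-t/2}-\rho e^{t/2})_+\right\},\qquad t\in\mathbb R,\ \rho\ge0,$$

where $u_+=\max\{u,0\}$. The variable $\rho$ will be the likelihood of the earlier competitors relative to the new one.

**Lemma 2.** *Let $B\ge|A|$. Let $\mathcal I$ be either the interval $[-A,B]$ with Lebesgue measure, or an arithmetic progression from $-A$ to $B$ of step $h$ with counting measure. Let $\rho:\mathcal I\to[0,\infty)$ be nonincreasing, and put*

$$J(T)=\int_{\mathcal I}\psi(\ell+T,\rho(\ell))\,\mathrm d\ell .$$

*Then $J(T+\delta)\le J(T)$ for all $T,\delta\ge0$, provided in the second case that $\delta$ is a multiple of $h$.*

*Proof:* See Appendix A.

On the Gaussian channel, $\rho$ is nonincreasing if the competitors are added in order of distance. This gives our main technical result.

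**Lemma 3.** *Let $\mathbf z\sim\mathcal N(\mathbf 0,I_n)$, let $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^n$, and let $c_1,\dots,c_N\ge1$. Put*

$$S=\sum_{j=1}^Nc_j\exp\left(\langle\mathbf z,\mathbf v_j\rangle-\tfrac12\|\mathbf v_j\|^2\right).$$

*Then $\tau^{-1/2}\,\mathbb E\min\{1,\tau S\}$ is nonincreasing on $\tau\ge1$.*

*Proof:* See Appendix B.

### B. Upper Bound of the Block Confusion Rate

**Theorem 1.** *For every AWGN codebook with equiprobable messages, every threshold decoder satisfies*

$$\varepsilon\,P_{\rm con}\le\varepsilon_{\rm ML}^2 .\tag{4}$$

*If its threshold is $\tau\ge1$, then also*

$$P_{\rm con}\le\frac\varepsilon\tau,\qquad P_{\rm con}\le\frac{\varepsilon_{\rm ML}}{\sqrt\tau},\qquad \frac{\varepsilon}{\sqrt\tau}+\sqrt\tau\,P_{\rm con}\le2\varepsilon_{\rm ML}.\tag{5}$$

*Consequently, $P^*_{\rm con}(\varepsilon)\le\varepsilon_{\rm ML}^2/\varepsilon$ for every $\varepsilon\in[\varepsilon_{\rm ML},1]$.*

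*Proof:* See Appendix C.

Correspondingly, the erasure rate of a threshold decoder satisfies

$$\varepsilon\left[1-(\varepsilon_{\rm ML}/\varepsilon)^2\right]\le P_{\rm ers}\le\varepsilon .$$

Theorem 1 also turns every result on ordinary decoding into one on decoding with erasures. For $\delta\le\varepsilon$, any code with $\varepsilon_{\rm ML}\le\sqrt{\varepsilon\delta}$ meets the targets $\varepsilon$ for the BLER and $\delta$ for confusions. Likewise, any sequence of codes with ML error exponent $E>0$ attains a confusion exponent of at least $2E$ at every fixed BLER.

### C. Lower Bound of the Worst-Case Confusion Rate

**Theorem 2.** *Let $0<\varepsilon_0\le\varepsilon<1/2$. For every sufficiently large $n$, there is an equal-energy binary codebook in $\mathbb R^n$, at a suitable SNR, with $\varepsilon_{\rm ML}=\varepsilon_0$ and*

$$P^*_{\rm con}(\varepsilon)\ge(1-2\varepsilon)\frac{\varepsilon_0^2}{\varepsilon}.$$

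*Proof:* See Appendix D.

Taking the supremum over all blocklengths and all codebooks with $\varepsilon_{\rm ML}=\varepsilon_0$, we obtain

$$(1-2\varepsilon)\frac{\varepsilon_0^2}{\varepsilon}\le\sup P^*_{\rm con}(\varepsilon)\le\frac{\varepsilon_0^2}{\varepsilon}.\tag{6}$$

Hence neither the exponent nor the constant in (4) can be improved. At small BLERs, confusions can be made negligible for all codes exactly when $\varepsilon/\varepsilon_{\rm ML}$ is large.

## V. Sensitivity of the Confusion Rate Bound

### A. Bound versus Fading and Message Distribution

**Corollary 1.** *(a) Suppose the receiver knows a state that is independent of the equiprobable message, and the channel is an AWGN channel given the state. Then Theorem 1 holds, with all probabilities averaged over the state.*

*(b) On the AWGN channel with $\max_m\pi_m/\min_m\pi_m=\kappa$, every threshold decoder satisfies $\varepsilon P_{\rm con}\le\kappa\,\varepsilon_{\rm ML}^2$, where $\varepsilon_{\rm ML}$ now refers to maximum a posteriori decoding.*

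*Proof:* See Appendix E.

Part (a) covers multi-antenna and frequency-selective fading with receiver channel knowledge. Part (b) addresses the non-uniform codeword distributions raised in the outlook of [1].

The factor $\kappa$ is optimal to within a factor of 4. Take two identical codewords with probabilities $1-\alpha$ and $\alpha\le1/2$. Then $\varepsilon_{\rm ML}=\alpha$, and the threshold decoder with $\varepsilon=1/2$ has $\varepsilon P_{\rm con}=\alpha/(4(1-\alpha))\ge\kappa\alpha^2/4$.

### B. Bound versus Decoding Rule

A threshold decoder sums the likelihoods of all codewords. The simpler *two-best test* accepts the ML codeword when its likelihood exceeds $\tau$ times that of the runner-up [3], [11]. For binary signaling, it loses at most a factor of two.

**Theorem 3.** *Consider an AWGN codebook with equiprobable messages in which each real coordinate takes at most two values. For every $\tau\ge1$, the two-best test satisfies*

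$$\varepsilon\le2\sqrt\tau\,\varepsilon_{\rm ML},\qquad P_{\rm con}\le\varepsilon_{\rm ML}/\sqrt\tau ,$$

*and hence $\varepsilon P_{\rm con}\le2\varepsilon_{\rm ML}^2$.*

*Proof:* See Appendix F.

### C. Bound versus Channel

We now consider a discrete memoryless channel $W$ with finite alphabets. Codes are arbitrary, possibly nonlinear, and messages are equiprobable. On symmetric channels, the square law survives with a constant independent of the code and the blocklength.

**Theorem 4.** *(a) Let $W$ be the $q$-ary symmetric channel with error probability $p\in(0,1-1/q)$, and put $\lambda=\ln[(1-p)(q-1)/p]$. Every threshold decoder satisfies $\varepsilon P_{\rm con}\le e^\lambda\varepsilon_{\rm ML}^2$. At the thresholds $\tau=e^{2k\lambda}$, $k=0,1,\dots$, inequality (4) itself holds.*

*(b) Let $W$ be binary-input and output-symmetric. Suppose the magnitudes of its finite nonzero LLRs lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Every threshold decoder satisfies*

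$$\varepsilon P_{\rm con}\le\left(e^{2\lambda_+}\lambda_+/\lambda_-\right)^2\varepsilon_{\rm ML}^2 .$$

*Proof:* See Appendix G.

A constant is unavoidable here. One use of a BSC at $\varepsilon=1/2$ has $\varepsilon P_{\rm con}=p/(4(1-p))\ge e^\lambda\varepsilon_{\rm ML}^2/4$.

Without symmetry, the exponent can change. Let all transition probabilities be positive, and put

$$r_{ab}(y)=\frac{W(y|b)}{W(y|a)},\qquad\Lambda=\max_{a,b,y}|\ln r_{ab}(y)| .$$

Call $s\in[1/2,1)$ *admissible* if, for every input $a$ and every input distribution $\nu$,

$$\sum_yW(y|a)\Big(\sum_b\nu_br_{ab}(y)\Big)^{s-1}\sum_b\nu_br_{ab}(y)\ln r_{ab}(y)\ge0.\tag{7}$$

**Theorem 5.** *Let $W$ have positive transition probabilities.*

*(a) An admissible $s$ exists. For every admissible $s$, every code of length $n$ and every threshold decoder,*

$$\varepsilon^{1-s}P_{\rm con}^{\,s}\le2\,(2+n\Lambda e^\Lambda)\,\varepsilon_{\rm ML}.\tag{8}$$

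*(b) Suppose $W$ has two inputs with distinct output laws. Let $s_0$ minimize*

$$\mu(s)=\ln\sum_yW(y|0)^{1-s}W(y|1)^s,$$

*and put $s_W=\max\{s_0,1-s_0\}$. Then $s_W$ is admissible. For every $0<s<s_W$, there are codes and levels $\varepsilon\ge\varepsilon_{\rm ML}$ for which $\varepsilon^{1-s}P^*_{\rm con}(\varepsilon)^s/\varepsilon_{\rm ML}$ grows exponentially in $n$.*

*Proof:* See Appendix H.

On the channels of part (b), the square law therefore holds for all codes up to a subexponential factor if and only if $s_0=1/2$.

## VI. Numerical Results

Consider the BLER target $\varepsilon=0.05$ used in [1]. By (6), every AWGN code with equiprobable messages and $\varepsilon_{\rm ML}=10^{-4}$ can be decoded at this target with $P_{\rm con}\le2\times10^{-7}$. For some such code, no decoder achieves less than $1.8\times10^{-7}$.

The table compares the bounds with exact values for two codewords at distance $8\sigma$. With $Q$ the Gaussian tail function, $\varepsilon_{\rm ML}=Q(4)$, $\varepsilon=Q(4-\frac18\ln\tau)$ and $P_{\rm con}=Q(4+\frac18\ln\tau)$.

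| $\ln\tau$ | $\varepsilon$ | $P_{\rm con}$ | $\varepsilon/\tau$ | $\varepsilon_{\rm ML}^2/\varepsilon$ |
|---|---|---|---|---|
| 4 | $2.33\times10^{-4}$ | $3.40\times10^{-6}$ | $4.26\times10^{-6}$ | $4.31\times10^{-6}$ |
| 8 | $1.35\times10^{-3}$ | $2.87\times10^{-7}$ | $4.53\times10^{-7}$ | $7.43\times10^{-7}$ |
| 16 | $2.28\times10^{-2}$ | $9.87\times10^{-10}$ | $2.56\times10^{-9}$ | $4.41\times10^{-8}$ |

## VII. Conclusion and Outlooks

With equiprobable messages and threshold decoding, the block erasure abstraction can be enforced for every code on the Gaussian channel. A BLER of $K\varepsilon_{\rm ML}$ leaves at most a fraction $1/K^2$ of the errors undetected. At small BLERs, this is the best guarantee valid for all codes.

Our results concern decoders that evaluate the posterior exactly, or that find the two best codewords of a binary code. They do not cover iterative or other approximate decoders. It also remains open whether Theorem 3 holds for all constellations, whether the factor $n$ in (8) can be removed, and what the optimal exponent is for general non-binary channels.

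## Appendix A: Proof of Lemma 2

Put $c=e^{(T-A)/2}$ and split $\psi=\min\{\psi,c\}+(\psi-c)_+$. We compare the first part pointwise and the second after a shift.

For $t\ge T-A$ we have $e^{t/2}\ge c$, so

$$\min\{\psi(t,\rho),c\}=\min\{c,(e^{-t/2}-\rho e^{t/2})_+\}.$$

This is nonincreasing in $t$. Since $\ell\ge-A$ on $\mathcal I$,

$$\min\{\psi(\ell+T+\delta,\rho(\ell)),c\}\le\min\{\psi(\ell+T,\rho(\ell)),c\}.\tag{9}$$

Now suppose $\psi(\ell+T+\delta,\rho(\ell))>c$. Since $\psi(t,\rho)\le e^{-t/2}$, we get $\ell+\delta<A-2T\le B$. Hence $\ell'=\ell+\delta$ belongs to $\mathcal I$. Because $\rho(\ell')\le\rho(\ell)$ and $\psi$ is nonincreasing in $\rho$,

$$\psi(\ell+T+\delta,\rho(\ell))-c\le\psi(\ell'+T,\rho(\ell'))-c .$$

The map $\ell\mapsto\ell'$ is injective and preserves the measure. Therefore

$$\int_{\mathcal I}\big(\psi(\ell+T+\delta,\rho(\ell))-c\big)_+\mathrm d\ell\le\int_{\mathcal I}\big(\psi(\ell+T,\rho(\ell))-c\big)_+\mathrm d\ell .$$

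Adding the integral of (9) completes the proof. ∎

## Appendix B: Proof of Lemma 3

If some $\mathbf v_j=\mathbf 0$, then $S\ge1$ and the claim is immediate. Otherwise, order the vectors so that $0<\|\mathbf v_1\|\le\dots\le\|\mathbf v_N\|$. Define

$$\ell_j=\langle\mathbf z,\mathbf v_j\rangle-\tfrac12\|\mathbf v_j\|^2,\qquad S_j=\sum_{i\le j}c_ie^{\ell_i},\qquad \rho_j=\frac{S_{j-1}}{c_je^{\ell_j}},$$

with $S_0=0$. The $j$-th increment is

$$\min\{1,\tau S_j\}-\min\{1,\tau S_{j-1}\}=\min\{\tau c_je^{\ell_j},(1-\tau S_{j-1})_+\}.$$

With $t=\ell_j+\ln(\tau c_j)$, the right side equals $e^{t/2}\psi(t,\rho_j)$. Summing over $j$ gives the algebraic identity

$$\frac{\min\{1,\tau S\}}{\sqrt\tau}=\sum_j\sqrt{c_j}\;e^{\ell_j/2}\,\psi\big(\ell_j+\ln(\tau c_j),\rho_j\big).\tag{10}$$

We show that each summand has nonincreasing expectation. Fix $j$ and condition on the component of $\mathbf z$ orthogonal to $\mathbf v_j$. Then $\ell=\ell_j$ is normal with mean $-\|\mathbf v_j\|^2/2$ and variance $\|\mathbf v_j\|^2$. Its density is proportional to

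$$e^{-\ell/2}g(\ell),\qquad g(\ell)=\exp\left(-\frac{\ell^2}{2\|\mathbf v_j\|^2}\right).\tag{11}$$

For $i<j$, $\ell_i$ is an affine function of $\ell$ with slope $\langle\mathbf v_i,\mathbf v_j\rangle/\|\mathbf v_j\|^2$. By the ordering and the Cauchy–Schwarz inequality, this slope is at most 1. Thus $\rho_j=\sum_{i<j}(c_i/c_j)e^{\ell_i-\ell}$ is a nonincreasing function of $\ell$.

The factor $e^{-\ell/2}$ in (11) cancels the factor $e^{\ell_j/2}$ in (10). Also, $g(\ell)=\int_0^\infty\mathbf 1\{|\ell|\le A\}\,|g'(A)|\,\mathrm dA$. Up to a positive constant independent of $\tau$, the conditional expectation of the $j$-th summand is therefore

$$\int_0^\infty|g'(A)|\int_{-A}^{A}\psi\big(\ell+\ln(\tau c_j),\rho_j(\ell)\big)\,\mathrm d\ell\,\mathrm dA .$$

Since $\ln(\tau c_j)\ge0$, Lemma 2 shows that every inner integral is nonincreasing in $\tau$. ∎

## Appendix C: Proof of Theorem 1

Given that $m$ is sent, the LLRs have the form in Lemma 3, with $\mathbf z=\mathbf w/\sigma$, $\mathbf v_j=(\mathbf x_j-\mathbf x_m)/\sigma$ and $c_j=1$. By (3), $F(\tau)/\sqrt\tau$ is nonincreasing on $\tau\ge1$. With Lemma 1(b),

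$$F(\tau)\le2\sqrt\tau\,\varepsilon_{\rm ML}.\tag{12}$$

Lemma 1(c) now gives (4), and Lemma 1(a) gives the last inequality in (5).

Next, let $\tau>1$ and consider a $\tau$-threshold decoder. For $1\le\tau'<\tau$,

$$\varepsilon+\tau'P_{\rm con}\ge F(\tau')\ge\sqrt{\tau'/\tau}\,F(\tau).$$

Subtract this from $\varepsilon+\tau P_{\rm con}=F(\tau)$, divide by $\tau-\tau'$, and let $\tau'\uparrow\tau$. The result is

$$2\tau P_{\rm con}\le F(\tau)=\varepsilon+\tau P_{\rm con}.$$

This also holds at $\tau=1$, because $P_{\rm con}\le\varepsilon$. It is the first inequality in (5), and with (12) it gives the second.

Finally, $p_{\hat m}<1$ almost surely. As $\tau$ runs from 0 to $\infty$, the BLER therefore increases from $\varepsilon_{\rm ML}$ to 1, and randomization at equality fills any jumps. Every $\varepsilon\in[\varepsilon_{\rm ML},1)$ is thus attained by a threshold decoder, and (4) bounds $P^*_{\rm con}(\varepsilon)$. For $\varepsilon=1$, erase always. ∎

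## Appendix D: Proof of Theorem 2

Use the codebook $\{-a\sigma,a\sigma\}^n$, with $a=a_n$ chosen so that $1-(1-Q(a))^n=\varepsilon_0$. Then $\varepsilon_{\rm ML}=\varepsilon_0$. As $n\to\infty$, we have $a\to\infty$ and $nQ(a)\to-\ln(1-\varepsilon_0)\ge\varepsilon_0$.

Fix $\tau=(\varepsilon/\varepsilon_0)^2$. The $n$ nearest neighbors of the sent codeword have independent LLRs with law $\mathcal N(-2a^2,4a^2)$. For each of them,

$$\eta\triangleq\mathbb E\min\{1,\tau e^\ell\}=Q\Big(a-\frac{\ln\tau}{2a}\Big)+\tau\,Q\Big(a+\frac{\ln\tau}{2a}\Big).$$

Since $Q(a+u/a)/Q(a)\to e^{-u}$ for fixed $u$, we get $\eta/Q(a)\to2\sqrt\tau$.

For $u_i\ge0$, we have $\min\{1,\sum_iu_i\}\ge1-\prod_i(1-\min\{1,u_i\})$. Keeping only the nearest neighbors in (3) thus gives $F(\tau)\ge1-(1-\eta)^n$. Consequently,

$$\liminf_{n\to\infty}F(\tau)\ge1-e^{-2\varepsilon}>2\varepsilon-2\varepsilon^2 .$$

By Lemma 1(a), for large $n$ every decoder with BLER at most $\varepsilon$ has $\tau P_{\rm con}\ge\varepsilon-2\varepsilon^2$. This is the claim. ∎

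## Appendix E: Proof of Corollary 1

(a) For each state, the conditional version of $F(\tau)/\sqrt\tau$ is nonincreasing by Lemma 3. The same is true of its average over the state. Lemma 1 and Appendix C then apply with the state included in the channel output.

(b) The weights $c_j=\kappa\pi_j/\pi_m$ are at least 1. By Lemma 3, $F(\tau)/\sqrt\tau$ is nonincreasing on $\tau\ge\kappa$. For such $\tau$,

$$F(\tau)\le\sqrt{\tau/\kappa}\,F(\kappa)\le\sqrt{\kappa\tau}\,F(1).$$

For $1\le\tau\le\kappa$, we have $F(\tau)\le\tau F(1)\le\sqrt{\kappa\tau}\,F(1)$. Apply Lemma 1(b) and (c). ∎

## Appendix F: Proof of Theorem 3

Take the $\tau$-threshold decoder that erases at equality. Whenever it outputs $m$, so does the two-best test. The BLER of the test is therefore at most $F(\tau)$, which is bounded in (12).

For the confusions, put $T=\ln\tau$ and fix $m$. Use the coordinates $\mathbf z=(\mathbf y-\mathbf x_m)/\sigma$ and the vectors $\mathbf v_i=(\mathbf x_i-\mathbf x_m)/\sigma$. The test outputs $m$ on

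$$\mathcal D_m(T)=\{\mathbf z:\ell_i<-T\text{ for all }i\ne m\}.$$

Suppose $j\ne m$ is sent. We may assume $\mathbf v_j\ne\mathbf 0$, since otherwise $\mathcal D_m(T)$ is empty. Each coordinate takes at most two values, so $\langle\mathbf v_i,\mathbf v_j\rangle\le\|\mathbf v_j\|^2$ for all $i$. Translation by $T\mathbf v_j/\|\mathbf v_j\|^2$ therefore raises every $\ell_i$ by at most $T$. It maps $\mathcal D_m(T)$ into $\mathcal D_m(0)$.

Under message $j$, $\ell_j$ is independent of the component of $\mathbf z$ orthogonal to $\mathbf v_j$. Its density is proportional to $e^{\ell/2}g(\ell)$, with $g$ as in (11). For $\ell<-T$, the density at $\ell$ is at most $e^{-T/2}$ times the density at $\ell+T$. Hence

$$\mathbb P_j(\mathcal D_m(T))\le e^{-T/2}\,\mathbb P_j(\mathcal D_m(0)).$$

On $\mathcal D_m(0)$ the ML decoder outputs $m$. Summing over $m\ne j$ and averaging over $j$ gives $P_{\rm con}\le\varepsilon_{\rm ML}/\sqrt\tau$. ∎

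## Appendix G: Proof of Theorem 4

We replace the lines of Appendix B by chains. Let $0<\lambda_1\le\dots\le\lambda_d$, and put $\ell(\omega)=\sum_i\lambda_i\omega_i$ for $\omega\in\{-1,+1\}^d$. We claim that this cube can be partitioned into chains with two properties:

1. Each step along a chain changes one $-1$ to $+1$.
2. The values of $\ell$ at the two ends of a chain have a nonnegative sum.

The case $d=0$ is trivial. Following [15], replace each chain $\omega^0,\dots,\omega^r$ in dimension $d-1$ by

$$(\omega^0,-),\dots,(\omega^r,-),(\omega^r,+)\qquad\text{and, if }r\ge1,\qquad(\omega^0,+),\dots,(\omega^{r-1},+).$$

The first new chain has the same end sum as the old one. For the second, the end sum changes by $2\lambda_d-[\ell(\omega^r)-\ell(\omega^{r-1})]\ge0$. This proves the claim.

Fix the sent message $m$ and order the competitors arbitrarily. Identity (10) holds with $c_j=1$, after omitting competitors of zero likelihood. Fix a competitor $j$.

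*(a)* Let $I$ be the set of positions $i$ with $x_{j,i}\ne x_{m,i}$ and $y_i\in\{x_{m,i},x_{j,i}\}$. Condition on $I$ and on the outputs outside $I$. For $i\in I$, put $\omega_i=+1$ if $y_i=x_{j,i}$, and $\omega_i=-1$ otherwise. Then $\ell_j=\lambda\sum_i\omega_i$, and the conditional probability of $\omega$ is proportional to $e^{-\ell_j/2}$.

The conditional expectation of the $j$-th summand of (10) is thus proportional to

$$\sum_\omega\psi\big(\ell_j(\omega)+\ln\tau,\rho_j(\omega)\big).\tag{13}$$

Each step along a chain raises $\ell_j$ by $2\lambda$ and every other LLR by at most $2\lambda$. So $\rho_j$ is nonincreasing along each chain, and Lemma 2 applies with $h=2\lambda$. At $\tau_k=e^{2k\lambda}$ we obtain $F(\tau_k)\le\sqrt{\tau_k}\,F(1)$, which gives (4).

For $\tau_k\le\tau\le\tau_{k+1}$, the monotonicity of $F(\tau)$ and of $F(\tau)/\tau$ gives

$$F(\tau)^2\le F(\tau_{k+1})\,\frac{\tau}{\tau_k}F(\tau_k)\le e^\lambda\tau F(1)^2 .$$

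Lemma 1 completes part (a).

*(b)* Let $\xi_i$ be the LLR, at position $i$, of the other input letter against the sent one. By symmetry, $\mathbb P(\xi_i=u)=e^{-u}\,\mathbb P(\xi_i=-u)$ for finite $u$. Let $I$ be the set of positions with $x_{j,i}\ne x_{m,i}$ and $0<|\xi_i|<\infty$. Condition on all the magnitudes $|\xi_i|$ and on the values $\xi_i$ outside $I$.

Unless competitor $j$ has zero likelihood, the signs on $I$ again have probability proportional to $e^{-\ell_j/2}$, so (13) applies. Use the chain partition with the sorted magnitudes as weights. A step that raises $\ell_j$ by $2|\xi_i|$ raises every other LLR by at most that amount. Thus $\rho_j$ is again nonincreasing along chains.

On one chain, denote the values of $(\ell_j,\rho_j)$ by $(t_0,\varrho_0),\dots,(t_r,\varrho_r)$. The gaps $t_{i+1}-t_i$ lie in $[h_-,h]$, where $h_-=2\lambda_-$ and $h=2\lambda_+$. Set $t_{r+1}=t_r+h$ and define $\rho=\varrho_i$ on $[t_i,t_{i+1})$. Since $t_0+t_{r+1}\ge0$, Lemma 2 applies to the integral $J$ over $[t_0,t_{r+1}]$.

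The function $e^{-t/2}\psi(t,\rho)=\min\{1,(e^{-t}-\rho)_+\}$ is nonincreasing in $t$. Hence

$$\psi(t',\rho)\le e^{h/2}\psi(t,\rho)\qquad\text{for }t\le t'\le t+h.\tag{14}$$

For $T\ge h$, we use (14), Lemma 2, and (14) again:

$$\sum_{i=0}^r\psi(t_i+T,\varrho_i)\le\frac{e^{h/2}}{h_-}J(T-h)\le\frac{e^{h/2}}{h_-}J(0)\le\frac{he^h}{h_-}\sum_{i=0}^r\psi(t_i,\varrho_i).$$

For $0\le T<h$, the same final bound follows directly from (14). Summing over chains and competitors and averaging gives

$$F(\tau)\le\frac{he^h}{h_-}\sqrt\tau\,F(1)\qquad(\tau\ge1).$$

Apply Lemma 1. ∎

## Appendix H: Proof of Theorem 5

*(a)* The mixture $\sum_b\nu_br_{ab}$ lies in $[e^{-\Lambda},e^\Lambda]$. In the last sum of (7), an input $b$ with the same output law as $a$ contributes zero. Any other $b$ contributes at least

$$\nu_b\left[D\big(W(\cdot|b)\,\|\,W(\cdot|a)\big)-\Lambda\big(e^{(1-s)\Lambda}-1\big)\right],$$

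where $D$ is the relative entropy. So every $s$ close enough to 1 is admissible.

Fix an admissible $s$ and the sent message $m$. For each position $i$, write $a=x_{m,i}$ and put

$$N_i=\sum_{j\ne m}e^{\ell_j}\ln r_{a\,x_{j,i}}(y_i).$$

Then $|N_i|\le\Lambda S$ and $\sum_iN_i=\sum_je^{\ell_j}\ell_j\le S\ln S$.

Condition on all outputs except $y_i$, and group the competitors by their $i$-th letter. This gives a number $G>0$ and a distribution $\nu$, neither depending on $y_i$, such that

$$S=G\sum_b\nu_br_{ab}(y_i),\qquad N_i=G\sum_b\nu_br_{ab}(y_i)\ln r_{ab}(y_i).$$

If $G\le e^{-\Lambda}$, then $S\le1$ for every $y_i$. In that case (7) shows that $S^{s-1}N_i\mathbf 1\{S\le1\}$ has nonnegative conditional expectation. If $G>e^{-\Lambda}$, then $S>e^{-2\Lambda}$. Since $s\ge1/2$, the same quantity is then at least $-\Lambda e^\Lambda\min\{1,S\}$. Summing over $i$ yields

$$\mathbb E_m\left[S^s\ln(1/S)\,\mathbf 1\{S\le1\}\right]\le n\Lambda e^\Lambda\,\mathbb E_m\min\{1,S\}.$$

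Treating $S\le1/e$ and $S>1/e$ separately, we have for $\tau\ge1$

$$\min\{1,\tau S\}\le\tau^s\min\{1,S\}^s\le\tau^s\left[S^s\ln(1/S)\,\mathbf 1\{S\le1\}+2\min\{1,S\}\right].$$

Therefore $F(\tau)\le(2+n\Lambda e^\Lambda)\tau^sF(1)$. A $\tau$-threshold decoder with $\tau\ge1$ has $\varepsilon\le F(\tau)$ and $P_{\rm con}\le F(\tau)/\tau$, which gives (8). For $\tau<1$, both $\varepsilon$ and $P_{\rm con}$ are at most $2\varepsilon_{\rm ML}$ by the proof of Lemma 1, so (8) holds as well.

*(b)* Let $b$ be the input other than $a$. Put $r=r_{ab}(y)$ and $R=1-\nu_b+\nu_br$. The ratio $r/R$ is at least 1 when $r\ge1$, and at most 1 when $r\le1$. Hence

$$R^{s-1}r\ln r=(r/R)^{1-s}\,r^s\ln r\ge r^s\ln r .$$

The sum $\sum_yW(y|a)\,r^s\ln r$ has the sign of $\mu'(s)$ for $a=0$, and the sign of $-\mu'(1-s)$ for $a=1$. The function $\mu$ is strictly convex with $\mu(0)=\mu(1)=0$, so $s_0\in(0,1)$. Both sums are thus nonnegative at $s=s_W$, which proves admissibility.

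For optimality, label the inputs so that $s_W=s_0$, and use the code $\{0^n,1^n\}$. By Chernoff's theorem [16], for each sufficiently small $t\ge0$,

$$\frac1n\ln\sum_{\mathbf y}\min\{W^n(\mathbf y|0^n),e^{nt}W^n(\mathbf y|1^n)\}\longrightarrow\phi(t)\triangleq\min_{0\le u\le1}[\mu(u)+ut].$$

Thus $\varepsilon_{\rm ML}=e^{n\phi(0)+o(n)}$, and $F(\tau)\ge e^{n\phi(t)+o(n)}$ at $\tau=e^{nt}$.

Since $\phi'(0)=s_0>s$, we can fix $t>0$ with $\phi(t)-st>\phi(0)$. Take $\varepsilon=F(\tau)/2$, which exceeds $\varepsilon_{\rm ML}$ for large $n$. Lemma 1(a) gives $P^*_{\rm con}(\varepsilon)\ge F(\tau)/(2\tau)$. Therefore

$$\frac{\varepsilon^{1-s}P^*_{\rm con}(\varepsilon)^s}{\varepsilon_{\rm ML}}\ge\frac{F(\tau)}{2\tau^s\varepsilon_{\rm ML}}\ge e^{n[\phi(t)-st-\phi(0)]+o(n)},$$

which grows exponentially. ∎

## References

[1] B. Han, Y. Zhu, R. F. Schaefer, G. Caire, A. Schmeink, H. V. Poor, and H. D. Schotten, "Confusions and erasures of error-bounded block decoders with finite blocklength," arXiv:2512.16665, 2025.

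[2] B. Han et al., "Block erasure channel and block z-channel with bounded decoders and finite blocklength," arXiv:2609.27519, 2026.

[3] G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, no. 2, 1968.

[4] C. K. Chow, "On optimum recognition error and reject tradeoff," *IEEE Trans. Inf. Theory*, vol. 16, no. 1, 1970.

[5] A. Somekh-Baruch and N. Merhav, "Exact random coding exponents for erasure decoding," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[6] A. Barg, "Improved error bounds for the erasure/list scheme: The binary and spherical cases," arXiv:cs/0407010, 2004.

[7] E. Hof, I. Sason, and S. Shamai, "Performance bounds for erasure, list, and decision feedback schemes with linear block codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[8] M. Hayashi and V. Y. F. Tan, "Asymmetric evaluations of erasure and undetected error probabilities," arXiv:1407.0142, 2014.

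[9] A. Sauter, A. O. Kislal, G. Durisi, G. Liva, B. Matuz, and E. G. Ström, "Undetected error probability in the short blocklength regime: Approaching finite-blocklength bounds with polar codes," arXiv:2503.02782, 2025.

[10] N. Elkayam and M. Feder, "One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding," arXiv:2608.15169, 2026.

[11] H. Yamamoto and K. Itoh, "Viterbi decoding algorithm for convolutional codes with repeat request," *IEEE Trans. Inf. Theory*, vol. 26, no. 5, 1980.

[12] H. Chen et al., "Scalable accuracy gains from postselection in quantum error correcting codes," arXiv preprint, 2025.

[13] H. Xie, N. Yoshioka, K. Tsubouchi, and Y. Li, "Simple, efficient, and generic post-selection decoding for qLDPC codes," arXiv:2601.17757, 2026.

[14] L.-H. Chang, P.-N. Chen, F. Alajaji, and Y. S. Han, "Decoder ties do not affect the error exponent of the memoryless binary symmetric channel," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

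[15] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk, "On the set of divisors of a number," *Nieuw Arch. Wiskunde*, vol. 23, 1951.

[16] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, 1952.
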